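# Worst-Case Convergence Rates of the Batch Gradient Algorithm at Isolated Zeros of Logistic Sigma-Pi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how slowly the batch gradient algorithm can approach an isolated zero of the square error of a logistic Sigma-Pi neural network. We construct Σ-Π-Σ networks with one scalar input, together with target weights, for which the distance to the target after $k$ steps is asymptotic to $Ck^{-1/(2L-2)}$. This holds on every sufficiently large set of inputs, for every small learning rate, and for almost every initial point near the target. With $N$ hidden nodes and products of at most two factors, $L$ can be $2^{(N-1)/2}$. For generic inputs we also bound $L$ from above. With $Q$ product nodes, the worst case is $L=Q^{\Theta(N)}$ for $N^{1+\varepsilon}\le Q\le 2^N$, and $L=Q^{(1+o(1))N}$ for $N^{\omega(1)}\le Q\le 2^{o(N)}$. In the same generic setting, Σ-Σ and Σ-Σ-Π networks with an output threshold converge geometrically.

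**Keywords** Sigma-Pi-Sigma neural networks · Batch gradient algorithm · Convergence rate · Lower bound · Łojasiewicz exponent

**Mathematics Subject Classification** 68T07 · 90C26 · 14B05

## 1 Introduction

Zhang, Wu and Xiong [1] proved a single convergence theorem for batch gradient learning in Σ-Π-Σ, Σ-Π-Σ-Π, Σ-Σ-Π and Σ-Σ networks. It allows arbitrary connections to the product layer and concludes that the weights converge, but it gives no rate. We ask what rate can be added for the logistic activation when the limit fits the samples exactly. The answer depends strongly on the product layer.

Bounded descent iterations on an analytic function converge [2], at a rate controlled by a Łojasiewicz exponent [3]. The difficulty is to find this exponent. The closest earlier result is Fukumizu's theorem [4] that an irreducible perceptron with one hidden layer has a positive definite information matrix. On generic inputs, an isolated zero of such a network is therefore nondegenerate. Overparametrization is known to cause sublinear rates, with fixed exponents for a single ReLU teacher [5] and for matrix factorization and sensing [6]. Shamir [7] proved an exponential waiting time for deep linear networks, which is a different effect from a slow asymptotic rate. Singularities not caused by subnetworks are studied in [8] for polynomial activations.

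We show that products of two factors already destroy Fukumizu's conclusion, and allow isolated zeros of exponentially high order. The degeneracy does not come from a special choice of inputs, and more samples cannot remove it. We then determine the logarithm of the largest possible order, up to a factor $1+o(1)$ over a wide range of network sizes. We know of no earlier bounds of this kind for Sigma-Pi networks. Our examples realize the classical chain of equations $t_{n+1}=t_n^D$ (see [9, Example 1]) by means of hidden nodes whose complex poles cancel in the output. The use of poles to analyze sigmoid networks appears in [4, 11]. The upper bound reduces the problem to Gwoździewicz's inequality for polynomials [10].

Section 2 describes the networks and defines the order of a zero. Section 3 states the results. The proofs are collected in Sect. 4.

## 2 Sigma-Pi Neural Networks

### 2.1 Four Classes of Networks

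Throughout, $g(u)=1/(1+e^{-u})$. An input $x\in\mathbb R^{N_I}$ is presented to the first summation layer as $\xi=(1,\varphi(x))\in\mathbb R^M$. The entries of $\varphi$ are distinct monomials of degrees between $1$ and $m$. The $N$ hidden nodes and the $Q$ product nodes compute

$$\zeta_n=g(u_n),\qquad u_n=b_n+v_n\cdot\varphi(x),\qquad \tau_q=\prod_{n\in\Lambda_q}\zeta_n, \tag{1}$$

where $\Lambda_q\subseteq\{1,\dots,N\}$. An empty product equals $1$ and supplies an *output threshold*. The output of the network is $g(f(W;x))$, where

$$f(W;x)=\sum_{q=1}^Q a_q\tau_q,\qquad W=(a,b,v)\in\mathbb R^d,\qquad d=Q+NM. \tag{2}$$

This is a Σ-Π-Σ-Π network. It is a Σ-Π-Σ network if $\varphi(x)=x$, and then $m=1$. If every $\Lambda_q$ has at most one element, these two classes become Σ-Σ-Π and Σ-Σ, respectively.

### 2.2 Batch Gradient Learning Algorithm

Fix target weights $W^*$ and a *sample* $(x^1,\dots,x^J)$, and let $O^j=g(f(W^*;x^j))$. The error and the iteration are

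$$E(W)=\frac12\sum_{j=1}^J\big(g(f(W;x^j))-O^j\big)^2,\qquad W^{k+1}=W^k-\eta\nabla E(W^k). \tag{3}$$

Put $r(W;x)=f(W;x)-f(W^*;x)$. We write $\asymp$ for two-sided bounds with positive constants. Since $g'>0$, near $W^*$ we have

$$E(W)\asymp\sum_{j=1}^J r(W;x^j)^2. \tag{4}$$

### 2.3 The Order of a Zero

**Definition 1** If $W^*$ is an isolated zero of $E$, its *order* is the least $L$ such that $E(W)\ge c\|W-W^*\|^{2L}$ near $W^*$ for some $c>0$.

The order exists by Lemma 1 below. It equals $1$ exactly when the Hessian at $W^*$ is positive definite.

## 3 Main Results

The assumptions used in [1] are as follows:

- (A1) $g$, $g'$ and $g''$ are bounded.
- (A2) The output weights $a^k$ are bounded.
- (A3) $\eta$ is below a threshold determined by these bounds, the network and the samples.
- (A4) The iterates stay in a bounded set, which we take to be closed, containing only finitely many stationary points.

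Under (A1)–(A3), inequality (46) of [1] gives $\beta>0$ with

$$E(W^{k+1})\le E(W^k)-\beta\|\nabla E(W^k)\|^2. \tag{5}$$

Adding (A4) gives convergence of $W^k$. Our first theorem shows how slow this convergence can be.

**Theorem 1** *Let $G\ge1$ and $K\ge2$ be integers. There are Σ-Π-Σ networks with one scalar input and an output threshold, and target weights $W^*$, with the following parameters:*

*(a) $N=2G+1$, $Q=3G+2$ and $L=2^G$, with at most two factors in each product;*

*(b) $N=G+K+\lfloor\log_2G\rfloor+2$, $Q=2^{K+1}G+K+2$ and $L=(2^K-1)^G$.*

*In both cases, the following statements hold for every sample with at least $Q^3$ distinct points, and for almost every sample of size $J\ge d$.*

*(i) $W^*$ is an isolated zero of $E$ of order $L$.*

*(ii) There are a neighborhood $\Omega$ of $W^*$ and $\eta_0>0$ such that (A1)–(A4) hold and $W^k\to W^*$ whenever $W^0\in\Omega$ and $0<\eta<\eta_0$.*

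*(iii) There is $\kappa>0$ such that, for each such $\eta$ and almost every $W^0\in\Omega$,*

$$\|W^k-W^*\|\sim(\kappa\eta k)^{-1/(2L-2)},\qquad E(W^k)\asymp k^{-L/(L-1)}\qquad(k\to\infty). \tag{6}$$

For example, 21 hidden nodes and 32 products of at most two factors give the rate $k^{-1/2046}$. No rate $O(k^{-\gamma})$ with $\gamma>0$ independent of the network can be added to the conclusion of [1].

The next theorem covers all four classes. Its bound does not depend on the input dimension or on the sample size.

**Theorem 2** *Fix a network (1)–(2), target weights $W^*$ and $J\ge d$. For almost every sample, if $W^*$ is an isolated zero of $E$, then its order $L$ satisfies:*

*(i) $L\le m\,(2N(Q+1))^N$;*

*(ii) $L=1$ if the network is Σ-Σ or Σ-Σ-Π and has an output threshold.*

*If moreover $W^k\to W^*$ and (5) holds, then $\|W^k-W^*\|$ decays geometrically when $L=1$, and is $O(k^{-1/(2L-2)})$ when $L>1$.*

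Let $L(N,Q)$ be the least number that can replace the bound in Theorem 2(i) for all Σ-Π-Σ networks with at most $N$ hidden nodes and at most $Q$ product nodes. Repeated product nodes rule out isolated zeros, so only $Q\le2^N$ is of interest.

**Theorem 3** *As $N\to\infty$:*

*(i) for each fixed $\varepsilon>0$, $\log L(N,Q)\asymp N\log Q$ uniformly for $N^{1+\varepsilon}\le Q\le2^N$;*

*(ii) $\log L(N,Q)\sim N\log Q$ if $\log Q/\log N\to\infty$ and $(\log Q)/N\to0$;*

*(iii) $(1/4-o(1))N^2\le\log_2L(N,2^N)\le(1+o(1))N^2$.*

These are worst-case results over $W^*$, and the constants in (6) depend on the network and the sample. We do not determine the leading constant in Theorem 3(iii), and we do not treat limits with nonzero error.

## 4 Appendix

We give six lemmas and then prove the theorems. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1** (Gwoździewicz [10]) *Let $F\ge0$ be analytic near $0\in\mathbb R^n$, with an isolated zero at $0$. There is a least $\alpha$ such that $F(z)\ge c\|z\|^\alpha$ near $0$, and $\|\nabla F\|\ge cF^{1-1/\alpha}$ near $0$. If $F$ is a polynomial, then $\alpha\le(\deg F-1)^n+1$.*

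The next lemma is of a type familiar from center manifold theory [13]. We include a direct proof.

**Lemma 2** *Suppose that $W^*$ is an isolated zero of order $L$ and that $\nabla^2E(W^*)$ has a one-dimensional kernel. Then conclusions (ii) and (iii) of Theorem 1 hold.*

*Proof* Translate $W^*$ to $0$. By Lemma 1, some closed ball $B$ centered at $0$ contains no other stationary point. Let $A$ bound $\|\nabla^2E\|$ on $2B$, take $\eta_0\le1/(2A)$, and put
$$\Omega=\{W\in B:E(W)<\min_{\partial B}E\}.$$
For $W\in B$ and $0\le\eta'\le\eta$, Taylor's formula gives
$$E(W-\eta'\nabla E(W))\le E(W)-\tfrac12\eta'\|\nabla E(W)\|^2.$$
Thus a step from $\Omega$ cannot cross $\partial B$, and $\Omega$ is invariant. Also $\nabla E(W^k)\to0$, so $W^k\to0$. Decreasing $\eta_0$ to meet (A3) proves (ii).

Choose orthonormal coordinates $(t,s)$ with $t$ along the kernel. Let $H$ be the Hessian in $s$ at $0$, and put $\rho=\|I-\eta H\|<1$. The equation $\partial_sE=0$ defines an analytic curve $s=\sigma(t)$ with $\sigma(0)=\sigma'(0)=0$. Put $e(t)=E(t,\sigma(t))$ and $u=s-\sigma(t)$. Then $E-e(t)\asymp\|u\|^2$. Hence $L\ge2$ is an integer and $e(t)=c_0t^{2L}(1+O(t))$ with $c_0>0$.

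As $W\to0$, we have $\partial_sE=Hu+o(\|u\|)$ and $\partial_tE=e'(t)+o(\|u\|)$. Along an orbit, therefore,

$$t_{k+1}=t_k-\eta e'(t_k)+o(\|u_k\|),\qquad \|u_{k+1}\|\le(\rho+o(1))\|u_k\|+o(|t_k|^{2L-1}). \tag{7}$$

Call an orbit *fast* if $\sum_k\|W^k\|<\infty$. If $\|u_k\|\ge|t_k|^{2L-1}$ for all large $k$, then (7) makes $u_k$, and hence $t_k$, decay geometrically. Such an orbit is fast.

On any other orbit, $\omega_k=\|u_k\|/|t_k|^{2L-1}<1$ for infinitely many $k$. At each large such $k$, (7) gives $t_{k+1}/t_k=1+o(1)$ and $\omega_{k+1}\le(\rho+o(1))\omega_k+o(1)$. So $\omega_k<1$ for all large $k$, and $\omega_k\to0$. It follows that
$$t_{k+1}=t_k-(2Lc_0\eta+o(1))t_k^{2L-1},\qquad t_{k+1}^{2-2L}-t_k^{2-2L}\to\kappa\eta,$$
where $\kappa=4L(L-1)c_0$. Since $\|W^k\|\sim|t_k|$ and $E(W^k)\sim c_0t_k^{2L}$, this gives (6).

It remains to show that the fast orbits start in a null set. Choose a ball $B'\subset\Omega$ centered at $0$ on which $\|\nabla^2E-\nabla^2E(0)\|\le\epsilon=(1-\rho)/(4\eta)$. Let $Z$ be the Borel set of points whose orbits are fast and stay in $B'$.

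Suppose that two distinct points of $Z$ have the same $s$-coordinate, and let $(\bar t_k,\bar s_k)$ be the difference of their orbits. Let $\epsilon_k\le\epsilon$ be the maximum of $\|\nabla^2E-\nabla^2E(0)\|$ on the segment joining their $k$-th iterates. Both orbits are fast, so $\sum\epsilon_k<\infty$. If $\|\bar s_k\|\le|\bar t_k|$, then
$$|\bar t_{k+1}|\ge(1-2\eta\epsilon_k)|\bar t_k|\ge(\rho+2\eta\epsilon)|\bar t_k|\ge\|\bar s_{k+1}\|.$$
By induction, $|\bar t_k|\ge|\bar t_0|\prod_{i\ge0}(1-2\eta\epsilon_i)>0$ for all $k$. This is impossible, since both orbits tend to $0$.

Fubini's theorem now shows that $Z$ is null. Every fast orbit enters $Z$. The iteration map is a local diffeomorphism on $\Omega$, so all the preimages of $Z$ are null. □

For affine $u_n$, part (ii) of the next lemma is the independence property behind [4]; see also [14].

**Lemma 3** *(i) If the $\lambda_i$ are distinct real polynomials without constant terms, then the functions $e^{\lambda_i(x)}$ are linearly independent over the polynomials.*

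*(ii) Let $u_1,\dots,u_N$ be nonconstant real polynomials with $u_n\ne\pm u_{n'}$ for $n\ne n'$. Suppose that*
$$\alpha_0+\sum_n\big(\alpha_ng(u_n)+\ell_ng'(u_n)\big)\equiv0,$$
*where the $\alpha_n$ are constants and the $\ell_n$ are polynomials. Then all $\alpha_n$ and $\ell_n$ vanish.*

*Proof* Restriction to a generic line through the origin reduces both parts to one variable. Order polynomials by their values for large $x$. In (i), the nonzero term with the largest exponent dominates all the others.

In (ii), the identity $g(-u)=1-g(u)$ lets us assume that every $u_n\to+\infty$ as $x\to+\infty$. Discard the indices with $\alpha_n=\ell_n=0$, and suppose that some remain. Write $u_n=b_n+\lambda_n$ with $\lambda_n(0)=0$. Expanding $g$, and letting $x\to\infty$ to see that the constant term vanishes, we obtain for large $x$
$$\sum_n\sum_{k\ge1}(-1)^ke^{-kb_n}(\alpha_n-k\ell_n)e^{-k\lambda_n}=0.$$

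Let $\lambda$ be the least $\lambda_n$, and fix $k$. Only finitely many exponents $k'\lambda_n$ are at most $k\lambda$, and the remaining terms sum to $O(e^{-k\lambda-cx})$. Comparison of growth shows that the total coefficient of $e^{-k\lambda}$ vanishes. If $k$ is a large prime, $k'\lambda_n=k\lambda$ forces $\lambda_n=\lambda$. Hence
$$\sum_{n:\lambda_n=\lambda}e^{-kb_n}(\alpha_n-k\ell_n)=0$$
for all large primes $k$. The $b_n$ in this sum are distinct, so the least of them has $\alpha_n=\ell_n=0$. This is a contradiction. □

**Lemma 4** *Let $\mathbf b=(b_1,\dots,b_G)$, where $G<N$, and let $a(\mathbf b)$ be analytic with $a(\mathbf b^*)=a^*$. Obtain $W(\mathbf b)$ from $W^*$ by replacing $\mathbf b^*$ and $a^*$ with $\mathbf b$ and $a(\mathbf b)$. Suppose that*

$$r(W(\mathbf b);x)=\sum_{n=1}^Gh_n(b_n,b_{n+1})\chi_n(x),\qquad b_{G+1}=b_{G+1}^*, \tag{8}$$

*and that the following conditions hold:*

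*(C1) Each $h_n$ is analytic, $h_n(\cdot,b_{n+1}^*)$ has a zero of exact order $D\ge2$ at $b_n^*$, and $\partial h_n/\partial b_{n+1}\ne0$ at $(b_n^*,b_{n+1}^*)$.*

*(C2) The $d$ functions $\chi_1,\dots,\chi_G$ and $\partial_wf(W^*;\cdot)$, where $w$ ranges over the weights other than $b_1,\dots,b_G$, are linearly independent on the sample.*

*Then $W^*$ is an isolated zero of order $D^G$, and $\nabla^2E(W^*)$ has a one-dimensional kernel.*

*Proof* Let $U$ consist of the $d-G$ components of $W-W(\mathbf b)$ outside the positions $b_1,\dots,b_G$. By (8), the vector $(r(W;x^j))_j$ is a continuous matrix function of $W$ applied to $(h_1,\dots,h_G,U)$. At $W^*$, the columns of this matrix are the functions in (C2), evaluated on the sample. So (4) gives $E\asymp\|U\|^2+\sum_nh_n^2$.

By (C1), the functions $t=b_1-b_1^*,\ h_1,\dots,h_{G-1},\ U$ are local coordinates. On the set $h_1=\dots=h_{G-1}=0$, induction shows that $b_n-b_n^*$ has exact order $D^{n-1}$ in $t$ for $n\le G$. There $h_G$ has exact order $D^G$. Consequently,
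$$E\asymp\|U\|^2+h_1^2+\dots+h_{G-1}^2+t^{2D^G}.\qquad\square$$

For the upper bound, let $\mathcal O$ be the ring of real analytic germs at $W^*$. It is a Noetherian local ring of dimension $d$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by all the germs $r(\cdot;x)$, $x\in\mathbb R^{N_I}$.

**Lemma 5** *For almost every sample of size $J\ge d$, each $h\in\mathcal I$ satisfies $h^2\le C_hE$ near $W^*$.*

*Proof* We use the method of reductions of Northcott and Rees [12]. The graded algebra
$$\mathcal F=\bigoplus_{k\ge0}\mathcal I^k/\mathfrak m\mathcal I^k$$
is generated by the finite-dimensional space $\mathcal F_1$. Its Krull dimension, the analytic spread of $\mathcal I$, is at most $d$.

The classes $\bar r(x)$ of the germs $r(\cdot;x)$ span $\mathcal F_1$. They depend analytically on $x$. Indeed, the Artin–Rees lemma gives $\mathcal I\cap\mathfrak m^l\subseteq\mathfrak m\mathcal I$ for some $l$, so $\bar r(x)$ is a linear function of finitely many Taylor coefficients of $r(\cdot;x)$.

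If $\mathcal F/(\bar r(x^1),\dots,\bar r(x^j))$ has positive dimension, none of its finitely many minimal primes contains the image of $\mathcal F_1$. For almost every $x^{j+1}$, the element $\bar r(x^{j+1})$ therefore avoids them all and lowers the dimension. The samples for which the final quotient vanishes in some positive degree form an open set, and by Fubini's theorem this set has full measure.

For such a sample, Nakayama's lemma gives
$$\mathcal I^{k+1}=\big(r(\cdot;x^1),\dots,r(\cdot;x^J)\big)\mathcal I^k$$
for some $k$. Let $\Theta$ be the maximum of the absolute values of a finite set of generators of $\mathcal I$. Then $\Theta^{k+1}\le CE^{1/2}\Theta^k$ near $W^*$, which proves the lemma. □

Put $\delta=v-v^*$. Let $t\circ\delta$ be obtained by multiplying the coefficient of each monomial of degree $i$ by $t^i$. Define $R_k$ by the Taylor expansion in $t$,

$$r(a,b,v^*+t\circ\delta;x)=\sum_{k\ge0}R_k(a,b,\delta;x)\,t^k. \tag{9}$$

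Each $R_k$ is a polynomial in $\delta$, and $R_k(a,b,t\circ\delta;x)=t^kR_k(a,b,\delta;x)$.

**Lemma 6** *Every germ $R_k(\cdot;x)$ belongs to $\mathcal I$.*

*Proof* Fix $l$, and let $\psi$ be a linear functional on $\mathcal O$ that vanishes on $\mathcal I+\mathfrak m^l$. Since $g'=g(1-g)$, we can write
$$\psi(R_k(\cdot;x))=\sum_{|\alpha|=k}x^\alpha C_\alpha(x),$$
where each $C_\alpha$ is a polynomial with constant coefficients in the functions $g(u_n^*(x))$. For $k\ge ml$ we have $R_k\in\mathfrak m^l$, and $r\equiv\sum_{k<ml}R_k$ modulo $\mathfrak m^l$. Thus
$$\sum_{|\alpha|<ml}x^\alpha C_\alpha(x)=\psi(r(\cdot;x))=0\qquad\text{for all }x.$$

Multiply by a high power of $\prod_n(1+e^{-u_n^*})$. Each $C_\alpha$ becomes a linear combination, with constant coefficients, of exponentials of polynomials without constant terms. Lemma 3(i) then gives $C_\alpha=0$ for each $\alpha$. Hence $R_k\in\mathcal I+\mathfrak m^l$ for every $l$, and Krull's intersection theorem finishes the proof. □

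*Proof of Theorem 1* Both networks contain hidden nodes
$$\zeta_n=g(\epsilon_nx+b_n),\qquad\epsilon_n=(-1)^n,\qquad1\le n\le G+1.$$
When treating the pair $\zeta_n,\zeta_{n+1}$, we write $z=e^{\epsilon_nx}$, $p=e^{-b_n}$ and $\tilde p=e^{b_{n+1}}$. Then

$$\zeta_n=\frac z{z+p},\qquad\zeta_{n+1}=\frac{\tilde p}{z+\tilde p}. \tag{10}$$

For each network we verify (8) and (C1), and show that the functions in (C2) are independent on $\mathbb R$. We pass to finite samples at the end.

Regard $f$ as a multilinear polynomial in the hidden outputs. A linear relation among the functions in (C2) has the form

$$\sum_q\alpha_q\tau_q+\sum_{n=1}^Gc_n\chi_n+\sum_\zeta\ell_\zeta(x)\,\zeta(1-\zeta)\frac{\partial f}{\partial\zeta}=0. \tag{11}$$

Here everything is evaluated at $W^*$, and $\zeta$ runs over all hidden nodes. Each $\ell_\zeta$ is affine, and $\ell_{\zeta_n}=\beta_nx$ for $n\le G$.

**Construction of network (a).** Take $b_n^*=-n$, so that $p_*=e^n$ and $\tilde p_*=e^{-n-1}$. For $1\le n\le G$, add the hidden node
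$$A_n=g(-3\epsilon_nx+\ln B)=\frac B\Delta,\qquad\Delta=z^3+B,\qquad B=B_n=\frac{p_*^2\tilde p_*^2}{2p_*-\tilde p_*}>0.$$
The product nodes are $\zeta_nA_n$ and $\zeta_{n+1}A_n$ for $n\le G$, the single factors $\zeta_1,\dots,\zeta_{G+1}$, and the empty product.

Put $P_1=z^3-pz^2+p^2z$ and $P_2=z^2-\tilde pz+\tilde p^2$. By (10),
$$\frac{P_1}\Delta=\zeta_n\frac{z^3+p^3}\Delta,\qquad\frac{P_2}\Delta=\zeta_{n+1}\frac{z^3+\tilde p^3}{\tilde p\,\Delta}.$$
The fractions on the right are affine functions of $A_n$. So $P_1/\Delta$ and $P_2/\Delta$ are linear combinations of product nodes, with coefficients analytic in $(p,\tilde p)$.

Define scalars $\gamma_1,\gamma_2,\gamma_3,h_n$ by the polynomial identity

$$\gamma_1P_1+\gamma_2P_2+\gamma_3\Delta=P_1^*+P_2^*+h_n, \tag{12}$$

where a star means evaluation at $(p_*,\tilde p_*)$. The coefficients of $z^2$ and $z$ give a linear system for $\gamma_1,\gamma_2$ with determinant $p(\tilde p-p)\ne0$. The other two coefficients determine $\gamma_3$ and $h_n$. The solution is analytic near $(p_*,\tilde p_*)$, where it equals $(1,1,0,0)$.

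Define $a(\mathbf b)$, and with it $a^*=a(\mathbf b^*)$, by
$$f(W(\mathbf b);x)=\zeta_{G+1}+\sum_{n=1}^G\frac{\gamma_1P_1+\gamma_2P_2+\gamma_3\Delta}\Delta,$$
where each summand uses the quantities belonging to its own index $n$. By (12), identity (8) holds with $\chi_n=1/\Delta=A_n/B$.

To check (C1), define a linear functional $\psi$ on cubic polynomials by
$$\psi(1)=-p_*^2/B,\qquad\psi(z)=1,\qquad\psi(z^2)=2p_*,\qquad\psi(z^3)=p_*^2.$$
It annihilates $\Delta$, $P_1^*$ and $P_2^*$. Applying it to (12) gives
$$-\frac{p_*^2}Bh_n=\gamma_1(p-p_*)^2+\gamma_2\Big(2p_*-\tilde p-\frac{p_*^2\tilde p^2}B\Big).$$
The last bracket has a simple zero at $\tilde p_*$. Thus (C1) holds with $D=2$.

**Independence for network (a).** Continue (11) meromorphically in $x$. A node $g(vx+b)$ has infinitely many poles, all simple and all on the line $\operatorname{Re}x=-b/v$. For $\zeta_n$ this line is $\operatorname{Re}x=\epsilon_nn$. For $A_n$ it satisfies
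$$3|\operatorname{Re}x|=n+2+\ln(2-e^{-2n-1})\in(n+2,n+3).$$
So distinct hidden nodes have no common pole.

At a pole of $\zeta$, the function $f(W^*;\cdot)$ has a pole exactly when $\partial f/\partial\zeta\ne0$ there. At such a point, the left side of (11) has a double pole unless $\ell_\zeta$ vanishes there. Now $f(W^*;\cdot)$ has all the poles of $\zeta_{G+1}$. It also has infinitely many of the poles of each $A_n$, because $P_1^*+P_2^*$ has $z^2$-coefficient $1-p_*\ne0$ and so is not a multiple of $\Delta$. Therefore $\ell_\zeta=0$ for these nodes.

By Lemma 3(i), what remains of (11) splits into

$$\sum_q\alpha_q\tau_q+\sum_nc_n\chi_n=0,\qquad\sum_{n=1}^G\beta_n\,\partial_{b_n}f=0. \tag{13}$$

In the first relation, the coefficient of $A_n$ has the form $\alpha\zeta_n+\alpha'\zeta_{n+1}+c_n/B$. It must vanish at the three roots of $\Delta$. Its numerator has degree at most two in $z$, so it vanishes identically. Since $p_*\ne\tilde p_*$, we get $\alpha=\alpha'=c_n=0$. The poles of the $\zeta_n$ then eliminate the single factors, and the constant term vanishes too. Hence the $\tau_q$ and the $\chi_n$ are independent.

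Next differentiate (8) at $\mathbf b^*$. Modulo the span of the $\tau_q$, the function $\partial_{b_1}f$ is zero, and $\partial_{b_n}f$ is a nonzero multiple of $\chi_{n-1}$ for $2\le n\le G$. The second relation in (13) therefore gives $\beta_2=\dots=\beta_G=0$. Finally,
$$\partial_{b_1}f=\zeta_1(1-\zeta_1)(z^3+p_*^3)/\Delta\not\equiv0,$$
so $\beta_1=0$.

**Construction of network (b).** Take $b_n^*=n$, so that $p_*=e^{-n}$ and $\tilde p_*=e^{n+1}$. Put $D=2^K-1$ and $S=\lfloor\log_2G\rfloor+1$. Add the hidden nodes
$$A_i=g(2^ix)\quad(1\le i\le K),\qquad T_i=g(\theta_ix)\quad(1\le i\le S),$$
where $1,\theta_1,\dots,\theta_S$ are linearly independent over $\mathbb Q$.

Let $\mu_n$ be the product of the $T_i$ over the positions of the ones in the binary expansion of $n$. Write $A_I=\prod_{i\in I}A_i$. The product nodes are
$$\mu_n\zeta_nA_I,\qquad\mu_n\zeta_{n+1}A_I\qquad(1\le n\le G,\ I\subseteq\{1,\dots,K\}),$$
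the single factors $\zeta_{G+1},A_1,\dots,A_K$, and the empty product.

Fix $n$, and now put $Y=z^2$ and $\Delta=\prod_{i=1}^K(1+Y^{2^{i-1}})$. For either sign $\epsilon_n$, the functions $1$ and $A_i$ span the fractions $(\alpha+\alpha'Y^{2^{i-1}})/(1+Y^{2^{i-1}})$. By binary expansion, the $A_I$ therefore form a basis of

$$\{P(Y)/\Delta:\deg P\le D\}. \tag{14}$$

Define
$$H(Y)=e^{n+1}+(Y-e)^D,\qquad\gamma(Y)=\frac{H(Y)-H(p\tilde p)}{Y-p\tilde p},$$
$$F_n=\zeta_n\frac{(Y-p^2)\gamma}\Delta+\zeta_{n+1}\frac{(Y-\tilde p^2)(p\gamma-1)}{\tilde p\,\Delta}.$$
Here $\gamma$ is a polynomial of degree $D-1$. By (14), $\mu_nF_n$ is a linear combination of product nodes with coefficients analytic in $(p,\tilde p)$. Define $a(\mathbf b)$, and with it $a^*$, by
$$f(W(\mathbf b);x)=\zeta_{G+1}+\sum_{i=1}^KA_i+\sum_{n=1}^G\mu_nF_n.$$

The denominators in (10) cancel in $F_n$, and we obtain

$$\Delta F_n=z(z-p)\gamma+(z-\tilde p)(p\gamma-1)=H(Y)-z+\big(\tilde p-H(p\tilde p)\big). \tag{15}$$

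Hence (8) holds with
$$\chi_n=\mu_n/\Delta,\qquad h_n=e^{b_{n+1}}-e^{n+1}-\big(e^{b_{n+1}-b_n}-e\big)^D.$$
These $h_n$ satisfy (C1).

**Independence for network (b).** By Lemma 3(i), the functions $x,T_1,\dots,T_S$ are algebraically independent over $\mathbb R(e^x)$. We may therefore compare coefficients in (11).

1. The coefficient of $T_i^2$ is $-\ell_{T_i}\,\partial f/\partial T_i$. The node $T_i$ occurs in some $\mu_n$, the $\mu_n$ are distinct, and $F_n\ne0$ by (15). Hence $\ell_{T_i}=0$.

2. The terms free of all the $T_i$ form a relation as in Lemma 3(ii) for $\zeta_{G+1},A_1,\dots,A_K$. So $\ell_\zeta=0$ for these nodes, and $\alpha_q=0$ for the single factors and the empty product. Put $\beta_{G+1}=0$.

3. The coefficient of $x\mu_n$ is $\beta_n\zeta_n(1-\zeta_n)(Y-p_*^2)\gamma/\Delta$ plus a multiple of $\beta_{n+1}$. Downward induction gives $\beta_n=0$ for every $n$.

4. By (14), the coefficient of $\mu_n$ now gives
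$$\frac{zP(Y)}{z+p_*}+\frac{\tilde P(Y)}{z+\tilde p_*}+c_n=0,$$
where the polynomials $P,\tilde P$ determine the corresponding $\alpha_q$. Since $p_*\ne\tilde p_*$, each pole must cancel separately. So $P=(Y-p_*^2)V(Y)$ and $\tilde P=(Y-\tilde p_*^2)\tilde V(Y)$, and
$$z(z-p_*)V+(z-\tilde p_*)\tilde V+c_n=0.$$
The odd part in $z$ gives $\tilde V=p_*V$. The even part then gives $(Y-e)V=-c_n$. Thus $V=\tilde V=0$ and $c_n=0$.

All coefficients in (11) therefore vanish.

**Finite samples.** Any $d$ independent analytic functions are independent on almost every set of $d$ points, since their evaluation determinant is a nonzero analytic function. This gives (C2) for almost every sample with $J\ge d$.

For arbitrary samples, multiply a nontrivial combination of the functions in (C2) by $\prod_{n=1}^N(1+e^{-u_n^*})^2$. The result is a nonzero sum of terms $(\alpha+\alpha'x)e^{\lambda x}$, where $\lambda=-\sum_nk_nv_n^*$ and $k_n\in\{0,1,2\}$. If there are at most $\nu$ distinct exponents, Rolle's theorem allows at most $2\nu-1$ real zeros.

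In network (a) we can take $\nu=8G+3$, and $2\nu\le Q^3$. In network (b) we can take $\nu=(2G+4D+3)3^S$. Since $3^S\le4G^2$ and $D\ge3$,
$$2\nu\le8G^2(2G+4D+3)\le\big(2G(D+1)\big)^3\le Q^3.$$
So (C2) holds on every sample with at least $Q^3$ distinct points. Lemmas 4 and 2 complete the proof. □

*Proof of Theorem 2* For (i), take a sample as in Lemma 5 and suppose that $W^*$ is an isolated zero. We estimate $(a,b)$ and $\delta=v-v^*$ separately.

**Output weights and thresholds.** Let
$$E_0(a,b)=\sum_jr(a,b,v^*;x^j)^2=\sum_jR_0(a,b,\delta;x^j)^2.$$
This function has an isolated zero at $(a^*,b^*)$. Lemmas 5 and 6 give $E_0(a,b)\le CE(a,b,v)$ near $W^*$.

Put $p_n=e^{-b_n}$, and multiply the $j$-th residual by the positive factor $\prod_n(1+p_ne^{-v_n^*\cdot\varphi(x^j)})$. The residual vector becomes $X(p)a-y(p)$, where the $J\times Q$ matrix $X$ and the vector $y$ have polynomial entries of degree at most $N$. Since the zero is isolated, $X(p^*)$ has full column rank. The least squares solution $\hat a(p)$ is therefore analytic near $p^*$, with $\hat a(p^*)=a^*$.

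Let $\Gamma(p)$ be the Gram determinant of the $Q+1$ columns of $(X,y)$. Then
$$E_0\asymp\|Xa-y\|^2=\|X(a-\hat a)\|^2+\frac{\Gamma}{\det(X^TX)}\asymp\|a-\hat a(p)\|^2+\Gamma(p).$$
Thus $\Gamma$ is a nonnegative polynomial in $N$ variables, of degree at most $2N(Q+1)$, with an isolated zero at $p^*$. Lemma 1 gives

$$E(W)\ge c\,\|(a,b)-(a^*,b^*)\|^{2L_0},\qquad L_0=(2N(Q+1))^N. \tag{16}$$

**The remaining weights.** Fix $\delta$ with $\|\delta\|=1$. Since the zero is isolated, for some $j$ the function
$$t\mapsto r(a^*,b^*,v^*+t\circ\delta;x^j)$$
is not identically zero. Let $k$ be its order of vanishing at $0$. Clearing the $N$ logistic denominators preserves this order and gives a sum $\sum_{i=1}^\nu c_ie^{\lambda_i(t)}$. Here $\nu\le2^N$, the $c_i$ are nonzero, and the $\lambda_i$ are distinct polynomials of degree at most $m$ without constant terms.

The functions $e^{\lambda_i}$ are analytic and independent, so their Wronskian is not identically zero. It equals $e^{\sum_i\lambda_i}$ times a polynomial of degree at most $(m-1)\nu(\nu-1)/2$. Replacing one of the functions by the whole sum shows that the Wronskian vanishes at $0$ to order at least $k-\nu+1$. Therefore
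$$k\le\nu-1+(m-1)\nu(\nu-1)/2\le L_1:=m4^N.$$

By compactness, the function $\Psi=\sum_j\sum_{k\le L_1}R_k(a,b,\delta;x^j)^2$ is bounded below by a positive constant for $\|\delta\|=1$ and $(a,b)$ near $(a^*,b^*)$. Every small $\delta\ne0$ can be written as $t\circ\hat\delta$ with $\|\hat\delta\|=1$ and $\|\delta\|\le t\le1$. The homogeneity of the $R_k$ gives $\Psi\ge ct^{2L_1}\ge c\|\delta\|^{2L_1}$. Lemmas 5 and 6 give $\Psi\le CE$. Together with (16), this yields
$$L\le\max(L_0,L_1)\le m(2N(Q+1))^N,$$
which proves (i).

**Networks without hidden products.** For (ii), suppose that $W^*$ is an isolated zero for some sample. The $\tau_q$ are then independent functions of $x$, and every hidden node occurs in one of them with a nonzero output weight. Otherwise some weights could be varied without changing $f$.

One of the $\tau_q$ equals $1$. Hence the $u_n^*$ are nonconstant and distinct up to sign. By Lemma 3(ii), all $d$ partial derivatives of $f$ at $W^*$ are independent functions of $x$. They remain independent on almost every sample with $J\ge d$, and then $L=1$ by (4).

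**Rates.** Write $E_k=E(W^k)$. We may assume that $E_k>0$ for all $k$, since otherwise the iteration stops at $W^*$. Lemma 1 and (5) give
$$E_{k+1}\le E_k-cE_k^{2-1/L}$$
for large $k$. If $L=1$, the decay is geometric. If $L>1$, convexity gives $E_{k+1}^{1/L-1}-E_k^{1/L-1}\ge c$, so $E_k=O(k^{-L/(L-1)})$, as in [3]. In both cases the bound $\|W^k-W^*\|\le CE_k^{1/(2L)}$ finishes the proof. □

*Proof of Theorem 3* Theorem 2(i) with $m=1$ gives
$$\log_2L(N,Q)\le N(\log_2Q+\log_2N+2),$$
which proves the three upper bounds.

For the lower bounds, apply Theorem 1(b) with
$$K=\min\Big\{\Big\lfloor\log_2\frac Q{2N}\Big\rfloor,\Big\lfloor\frac N2\Big\rfloor\Big\},\qquad G=N-K-\lfloor\log_2N\rfloor-2.$$
In each of the stated ranges, $K\ge2$ and $G\ge N/3$ for large $N$. The network has at most $N$ hidden nodes and at most $2^{K+1}(G+1)\le Q$ product nodes. Hence
$$\log_2L(N,Q)\ge G(K-1).$$
In (i), $K-1\ge c_\varepsilon\log_2Q$. In (ii), $G\sim N$ and $K\sim\log_2Q$. In (iii), $G\sim K\sim N/2$. □
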